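\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\Mt}{\cm_{\mathrm{tar}}}
\newcommand{\Ma}{\cm_{\mathrm{all}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}}

\begin{document}
\title{Exact Minimax Risk of Off-Policy Evaluation\\ in Long-Horizon Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) is hardest when the horizon $T$ is long. In Markov decision processes (MDPs), overlap alone makes the semiparametric efficiency bound polynomial in $T$, but that bound describes a fixed MDP as the number $n$ of trajectories grows. We determine what overlap delivers when $n$ is polynomial in $T$, for known policies with action ratios bounded above and below and state spaces of any size. If $T^K\ll n\ll T^{K+1}$, the minimax error converges to a constant $\eps_K$, which we characterize. A reweighted degree-$K$ truncation of importance sampling attains this constant exactly. Sample complexity is therefore an integer power of $T$ or superpolynomial, at all but countably many accuracies. Among $L^p$ overlap conditions, $\eps_K\to0$ if and only if overlap holds in the supremum norm for all policies. The minimax error is then $n^{-\Theta(1/\log T)}$, and we show that the constant in this exponent is doubly exponentially small in a power of the overlap coefficient.

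\medskip\noindent\textbf{Keywords}: Off-policy evaluation, Markov decision processes, Curse of horizon, Minimax risk
\end{abstract}

\section{Introduction}

In off-policy evaluation (OPE), trajectories logged under a behavior policy are used to estimate the value of a target policy. Importance sampling (IS) does this without modeling the environment \citep{precup}, but its variance is exponential in the horizon $T$. Escaping this curse of horizon is a central goal of the field \citep{liu,xie}.

\citet{ku} studied the curse through semiparametric efficiency. Their bound is generally exponential in $T$ for non-Markov processes. For Markov decision processes (MDPs) it is polynomial whenever the marginal density ratios are bounded, a condition known as overlap. Their double reinforcement learning (DRL) estimator attains the bound if $q$-functions and density ratios are learned at suitable rates, and its finite-sample guarantee is polynomial only if the constants in those rates are. Overlap does not supply such rates. This leaves open how much of the curse is removed by the Markov property and overlap themselves. With $n=T^\gamma$ trajectories, how small an error is possible, and which estimator achieves it?

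We answer both questions exactly. Move from the behavior policy to the target along a straight line, and call the value along this line the \emph{value curve}. We show that when $T^K\ll n\ll T^{K+1}$, the data are worth precisely the degree-$K$ Taylor polynomial of this curve at the behavior policy. The minimax error converges to the error $\eps_K$ of optimally extrapolating from that polynomial. The lower bound covers all estimators, including DRL with any nuisance learners. The optimal estimator learns no nuisance and runs in time $O(nT(K+1))$.

We then study $\eps_K$ in each overlap model (Table~\ref{tab:summary}). Under the overlap condition of \citet{ku}, it stays bounded away from zero, although the semiparametric bound for the per-step value does not grow with $T$. If every policy has state density ratio at most $W$, it decays geometrically. For targets near the behavior policy, the decay is fast and we find its ratio up to an absolute constant. For general targets, error $\eps$ takes $T^{\kappa\log(1/\eps)}$ trajectories, where $\kappa=\exp\exp(W^{\Theta(1)})$ for large $W$ and small $\eps$. Both exponentials are necessary.

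\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
Overlap holds for & Norm & Limiting minimax error $\eps_K$\\\midrule
The target policy & $L^p$, $p\le\infty$ & Bounded below in $K$\\
All policies & $L^p$, $p<\infty$ & Bounded below in $K$\\
All policies & $L^\infty$ & $e^{-\Theta(K)}$\\\bottomrule
\end{tabular}
\caption{The minimax error when $T^K\ll n\ll T^{K+1}$.}\label{tab:summary}
\end{table}

Sections~\ref{sec:setup}--\ref{sec:lit} give the setting and background. Section~\ref{sec:bound} derives the bound, Section~\ref{sec:est} attains it, and Section~\ref{sec:models} evaluates it in each model. Proofs are in the appendix.

\subsection{Problem Setup}\label{sec:setup}

An MDP of horizon $T$ generates a trajectory $(s_0,a_0,\dots,a_{T-1},s_T)$ and observed rewards $r_t=r_t(s_t)\in[-1,1]$. State and action spaces are finite but arbitrarily large. The initial law, the time-varying transition kernels and the reward functions are unknown. Random or action-dependent rewards can be included by appending them to the next state. Policies are Markov and may vary with time. The value of a policy is its mean reward per step,
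\[
\rho^\pi=\frac1{T+1}\sum_{t=0}^T\E_\pi[r_t].
\]
We observe $n$ independent trajectories from a known policy $\pi^b$ and estimate $\rho^{\pi^e}$ for a known policy $\pi^e$. Expectations and norms without a policy subscript refer to $\pi^b$, and $\E_n$ is the sample average. With $d^\pi_t$ the law of $s_t$ under $\pi$ and $d^b_t=d_t^{\pi^b}$, put
\[
\eta_t=\frac{\pi^e_t(a_t\mid s_t)}{\pi^b_t(a_t\mid s_t)},\qquad x_t=\eta_t-1,\qquad w^\pi_t(s)=\frac{d^\pi_t(s)}{d^b_t(s)}.
\]
Fix constants $C>1$, $W>1$ and $p\in(1,\infty]$.

\begin{assumption}[Action overlap]\label{asm}
$\pi^b_t/C\le\pi^e_t\le C\pi^b_t$ for all $t$.
\end{assumption}

This holds, for example, when both policies give every action probability at least $1/C$.

\begin{definition}[Overlap models]
$\Mt(p,W)$ consists of all triples (MDP, $\pi^b$, $\pi^e$), of any horizon, that satisfy Assumption~\ref{asm} and $\|w^{\pi^e}_t\|_p\le W$ for all $t$. The submodel $\Ma(p,W)$ requires $d_t^\pi\ll d_t^b$ and $\|w_t^\pi\|_p\le W$ for every policy $\pi$. We call the condition defining $\Ma(\infty,W)$ \emph{uniform overlap $W$}.
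\end{definition}

Throughout, $\cm$ denotes any one of these models. In $\Mt(\infty,W)$ the state-action density ratios are at most $CW$, so the efficiency bound of \citet{ku} for $\rho^{\pi^e}$ is at most $4CW$ at every horizon. Uniform overlap is the state version of the concentrability condition of offline reinforcement learning \citep{munos,chen}. We abbreviate
\[
\delta=1-1/C,\qquad \sigma^2=(C-1)^2/C,\qquad \alpha=(W-1)/(W+1).
\]

\subsection{Summary of Minimax Estimation}

The minimax risk is
\[
\Risk_{n,T}(\cm)=\inf_{\hat\rho}\ \sup\ \E\big[(\hat\rho-\rho^{\pi^e})^2\big]^{1/2},
\]
where the supremum is over members of $\cm$ with horizon $T$. The estimator may use the full trajectories, both policies and the model constants. The sample complexity $N_T(\eps)$ is the least $n$ with $\Risk_{n,T}(\cm)\le\eps$.

For a linear functional on a convex class, minimax estimation is closely tied to optimal recovery from linear measurements \citep{donoho}. The policy value is not linear in the transition kernels. Our task is to show that an optimal recovery problem nonetheless appears as $T\to\infty$, and that it involves only $K+1$ measurements.

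\subsection{Summary of Literature on OPE}\label{sec:lit}

Guarantees that are polynomial in the horizon are known under overlap together with further structure. Examples are few states \citep{xie,yin}, smoothness and Bellman completeness \citep{wang}, linear $q$-functions for all policies \citep{tkachuk}, a model for the density ratio \citep{vdl}, and mixing \citep{hu}. We assume none of these.

Among negative results, \citet{foster} showed that concentrability and value realizability are insufficient without trajectory data. \citet{jia} proved an exponential lower bound with trajectory data, for a deterministic target and concentrability polynomial in $T$. \citet{jajoo} proved one for partially observed processes with a history-dependent logger. These works exhibit hard instances, whereas we compute the minimax risk. We borrow from the first two the device of hiding a small MDP inside a large state space.

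Expanding the value around the behavior policy is an established idea. The first-order term underlies conservative policy iteration \citep{kakade} and the differences-in-$Q$'s estimator. Higher orders appear in \citet{tang} and \citet{farias}, who control the remainder by discounting or mixing. We show that estimators of this type are exactly minimax.

Several tools come from other fields. Our sensitivity bounds use posterior matching from feedback communication \citep{shayevitz}. They parallel bounds for finite-memory tests \citep{hellman} and regular branching programs \citep{brry,rsv}, with $W$ in place of the number of states. Our examples use the random walk of \citet{hellman} and amplification by read-once formulas \citep{valiant,brody}. Symmetrization by Ramsey's theorem goes back at least to \citet{yao}, and our analytic continuation follows \citet{barvinok}.

\section{Long-Horizon Efficiency Bounds for Off-Policy Evaluation}\label{sec:bound}

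Let $\pi_\theta=(1-\theta)\pi^b+\theta\pi^e$. The bound is defined through the two-action problems in which Assumption~\ref{asm} is tight.

\begin{definition}[Machines and value curves]
A \emph{machine} of length $m$ is an MDP of horizon $m$ with actions $\{+,-\}$, in which at every state
\[
\pi^b(+)=y_0:=\frac1{C+1},\qquad \pi^e(+)=y_1:=\frac C{C+1}.
\]
Its \emph{output} is a random sign $Y$ with conditional mean $r_m(s_m)$. Its \emph{value curve} is the polynomial $u(\theta)=\E_{\pi_\theta}[Y]=\sum_ku_k\theta^k$. Let $\cu(\cm)$ be the set of value curves of machines in $\cm$, of all lengths.
\end{definition}

The \emph{long-horizon efficiency bound} of order $K\ge0$ is
\begin{equation}\label{eq:bound}
\eps_K=\eps_K(\cm)=\sup\{u(1):\ u\in\cu(\cm),\ u_0=\dots=u_K=0\}.
\end{equation}
It is nonincreasing in $K$ and depends on neither $n$ nor $T$.

\begin{theorem}[Lower bound]\label{thm:lower}
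If $T\to\infty$ and $n/T^{K+1}\to0$, then
\[
\liminf\Risk_{n,T}(\cm)\ge\eps_K(\cm).
\]
\end{theorem}

\begin{remark}
The coefficient $u_k$ is the sum, over all sets of $k$ times, of the interaction of the actions at those times. The data reveal each interaction separately, so a machine with $u_0=\dots=u_K=0$ may well be easy to evaluate. The main step of the proof is to run the machine on a random clock, obtained from Ramsey's theorem, that makes all interactions of order at most $K$ nearly cancel at once.
\end{remark}

\section{Efficient Estimation Using Taylor Weights}\label{sec:est}

Let $e_{k,t}$ be the $k$th elementary symmetric polynomial in $x_0,\dots,x_{t-1}$. Thus $e_{0,t}=1$, and for $k\ge1$ we have $e_{k,0}=0$ and
\begin{equation}\label{eq:rec}
e_{k,t+1}=e_{k,t}+x_te_{k-1,t}.
\end{equation}
The IS weight of $r_t$ is $\sum_{k\le t}e_{k,t}$. For $c\in\mathbb R^{K+1}$, define the \emph{Taylor estimator}
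\[
\hat\rho_c=\E_n\Big[\frac1{T+1}\sum_{t=0}^Tr_t\sum_{k=0}^Kc_ke_{k,t}\Big]
\]
and its worst-case extrapolation error
\[
B(c)=\sup_{u\in\cu(\cm)}\Big|u(1)-\sum_{k=0}^Kc_ku_k\Big|.
\]
Clearly $B(c)\ge\eps_K$ for every $c$.

\begin{theorem}[Efficiency of $\hat\rho_c$]\label{thm:upper}
For every $c,n,T$ and every member of $\cm$ with horizon $T$,
\begin{equation}\label{eq:risk}
\E\big[(\hat\rho_c-\rho^{\pi^e})^2\big]^{1/2}\le B(c)+\|c\|_\infty\frac{(1+\sigma\sqrt T)^K}{\sqrt n}.
\end{equation}
There is a vector $c^*$, depending only on $K$ and $\cm$, with $B(c^*)=\eps_K$.
\end{theorem}

Together, the two theorems give our main result.

\begin{corollary}[Exact minimax risk]\label{cor:main}
If $T\to\infty$, $n/T^K\to\infty$ and $n/T^{K+1}\to0$, then
\[
\Risk_{n,T}(\cm)\to\eps_K(\cm),
\]
and $\hat\rho_{c^*}$ attains this limit. If $\eps_K<\eps<\eps_{K-1}$, where $\eps_{-1}=\infty$, then $N_T(\eps)=\Theta(T^K)$. If $\eps<\inf_K\eps_K$, then $N_T(\eps)$ grows faster than every power of $T$.
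\end{corollary}

\begin{remark}[Hidden states]
The estimator uses only rewards and action ratios, so observing the Markov state does not lower the limiting risk. The upper bounds apply to partially observed processes with memoryless policies, provided the full state satisfies the overlap condition. No observability or mixing is needed.
\end{remark}

\begin{remark}[Safeguarding DRL]
Good nuisance models can of course beat the worst case. In the regime of Corollary~\ref{cor:main}, fix $\beta>0$ and clip the DRL estimate to $\hat\rho_{c^*}\pm(\eps_K+\beta)$. If DRL is consistent, it is left unchanged with probability tending to one. However wrong its nuisances are, the clipped estimate has risk at most $2\eps_K+\beta+o(1)$.
\end{remark}

\section{The Efficiency Bound in Each Overlap Model}\label{sec:models}

By Corollary~\ref{cor:main}, polynomially many trajectories suffice at every fixed accuracy if and only if $\eps_K\to0$. We show that this happens only under uniform overlap.

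\subsection{Models That Retain the Curse of Horizon}

\begin{theorem}\label{thm:curse}
If $\cm=\Mt(p,W)$ with $p\le\infty$, or $\cm=\Ma(p,W)$ with $p<\infty$, then $\eps_K\ge\alpha/2$ for every $K$.
\end{theorem}

This holds however close $W$ and $C$ are to one. The machines used for $\Mt(\infty,W)$ have bounded ratios for every policy that ignores the state. The results below therefore depend on overlap for policies that use feedback.

\subsection{Uniform Overlap}

For the rest of this section $\cm=\Ma(\infty,W)$. We begin with targets near the behavior policy.

\begin{theorem}[Nearby targets]\label{thm:near}
Let $L=W(C-1/C)$. If $W\ge4$ and $L\le1/2$, then
\[
(L/18)^{K+1}\le\eps_K\le2L^{K+1},
\]
and $c=(1,\dots,1)$ satisfies $B(c)\le2L^{K+1}$. For all $W$ and $C$,
\begin{equation}\label{eq:tanh}
\eps_K\ge\tanh(\lfloor W/4\rfloor\delta)^{K+1}.
\end{equation}
\end{theorem}

So the policy may change by order $1/W$ at every step, whatever the horizon, and each further factor of $T$ in the sample size buys a factor of order $L$ in the error. On the other hand, \eqref{eq:tanh} shows that for fixed $C$, error $1/2$ already requires $K\ge e^{\Omega(W)}$.

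For distant targets, plain truncation is replaced by analytic continuation. Define
\[
\lambda=W(C+1)\log(3C^2),\qquad r=\frac{y_0e^{-\lambda}}{4W},\qquad\kappa_+=2e^{2/r}.
\]
Let $Z_1,Z_2,\dots$ be independent with $\Pr(Z_i=j)=\frac r{2j}(1-e^{-2/r})^j$ for $j\ge1$, and set
\begin{equation}\label{eq:weights}
c_k=\Pr(Z_1+\dots+Z_k\le K),\qquad 0\le k\le K.
\end{equation}

\begin{theorem}[General targets]\label{thm:far}
\leavevmode
\begin{enumerate}
\item[(a)] The weights \eqref{eq:weights} satisfy $\eps_K\le B(c)\le2W\kappa_+e^{-K/\kappa_+}$.
\item[(b)] There are $b,W_0>0$, depending only on $C$, such that for each $W\ge W_0$ there is $a>0$ with
\[
\eps_K\ge ae^{-K/\kappa_-}\quad\text{for all }K,\qquad\text{where }\kappa_-=\exp\exp(b\sqrt W).
\]
\end{enumerate}
\end{theorem}

Since $\kappa_+=\exp\exp(O(W))$, part (b) shows that no estimator avoids the double exponential in part (a).

The proof of Theorem~\ref{thm:lower} needs a very large $T$. The order of the exponent in the risk can be established without that limit.

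\begin{theorem}[Finite-sample rate]\label{thm:finite}
There are positive constants $a_1,a_2,b_1,b_2,T_0$, depending only on $W$ and $C$, such that for all $T\ge T_0$ and $1\le n\le e^{\sqrt T}$,
\[
a_1\,n^{-b_1/\log T}\le\Risk_{n,T}(\cm)\le a_2\,n^{-b_2/\log T}.
\]
The upper bound holds for all $n$ and is achieved with the weights \eqref{eq:weights}.
\end{theorem}

\section{Conclusions}

We found the exact minimax risk of OPE in overlap models when the sample size is polynomial in the horizon, and an estimator that attains it. In this regime the difficulty is governed by how well value curves can be extrapolated, which the semiparametric bound does not measure. Overlap for the target policy leaves the curse of horizon in place. Uniform overlap removes it, cheaply for nearby targets and at an unavoidably enormous exponent for distant ones. For distant targets, any practical guarantee must therefore draw on assumptions beyond overlap, such as models for the nuisances of DRL.

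Our results require a known behavior policy and action ratios bounded away from zero. The constants $\eps_K$ and $c^*$ are characterized variationally, and we have no closed form for them. The gap between $\sqrt W$ and $W$ in Theorem~\ref{thm:far} remains open.

\begin{thebibliography}{99}\small
\bibitem[Barvinok(2016)]{barvinok} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem[Braverman et~al.(2014)]{brry} M. Braverman, A. Rao, R. Raz, A. Yehudayoff. Pseudorandom generators for regular branching programs. \emph{SIAM J. Comput.}, 2014.
\bibitem[Brody and Verbin(2010)]{brody} J. Brody, E. Verbin. The coin problem and pseudorandomness for branching programs. \emph{FOCS}, 2010.
\bibitem[Chen and Jiang(2019)]{chen} J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem[Donoho(1994)]{donoho} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 1994.
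\bibitem[Farias et~al.(2022)]{farias} V. Farias, A. Li, T. Peng, A. Zheng. Markovian interference in experiments. arXiv:2206.02371, 2022.
\bibitem[Foster et~al.(2022)]{foster} D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Hellman and Cover(1970)]{hellman} M. Hellman, T. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 1970.
\bibitem[Hu and Wager(2023)]{hu} Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.}, 2023.
\bibitem[Jajoo(2026)]{jajoo} P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
\bibitem[Jia et~al.(2024)]{jia} Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
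\bibitem[Kakade and Langford(2002)]{kakade} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kallus and Uehara(2020)]{ku} N. Kallus, M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{JMLR}, 2020. arXiv:1908.08526.
\bibitem[Liu et~al.(2018)]{liu} Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. \emph{NeurIPS}, 2018.
\bibitem[Munos(2003)]{munos} R. Munos. Error bounds for approximate policy iteration. \emph{ICML}, 2003.
\bibitem[Precup et~al.(2000)]{precup} D. Precup, R. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem[Reingold et~al.(2013)]{rsv} O. Reingold, T. Steinke, S. Vadhan. Pseudorandomness for regular branching programs via Fourier analysis. \emph{RANDOM}, 2013.
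\bibitem[Shayevitz and Feder(2011)]{shayevitz} O. Shayevitz, M. Feder. Optimal feedback communication via posterior matching. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[Tang et~al.(2020)]{tang} Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. \emph{ICML}, 2020.
\bibitem[Tkachuk et~al.(2025)]{tkachuk} V. Tkachuk, C. Szepesv\'ari, X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2510.03494, 2025.
\bibitem[Valiant(1984)]{valiant} L. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 1984.
\bibitem[van der Laan and Kallus(2026)]{vdl} L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
\bibitem[Wang et~al.(2024)]{wang} J. Wang, Z. Qi, R. Wong. A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. \emph{ICML}, 2024.
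\bibitem[Xie et~al.(2019)]{xie} T. Xie, Y. Ma, Y.-X. Wang. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. \emph{NeurIPS}, 2019.
\bibitem[Yao(1981)]{yao} A. Yao. Should tables be sorted? \emph{J. ACM}, 1981.
\bibitem[Yin and Wang(2020)]{yin} M. Yin, Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. \emph{AISTATS}, 2020.
\end{thebibliography}

\appendix
\section{Notation}

Write $[m]=\{0,\dots,m-1\}$, $x_S=\prod_{t\in S}x_t$ and $z_S=\prod_{t\in S}z_t$. In a machine under $\pi^b$, the $x_t$ are independent and two-valued, with mean $0$ and variance $\sigma^2$. Hence the $x_S/\sigma^{|S|}$ form an orthonormal basis for functions of the actions. The \emph{response} of a machine is
\[
f(z)=\E\Big[Y\prod_{t<m}(1+z_tx_t)\Big]=\sum_{S\subseteq[m]}\hat f(S)z_S,\qquad\hat f(S)=\E[Yx_S].
\]
Its value curve is $u(\theta)=f(\theta,\dots,\theta)$, so $u_k=\sum_{|S|=k}\hat f(S)$.

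A \emph{coin} is a sign drawn during step $t$ with conditional mean $x_t/(C-1)\in[-1,1]$. Under $\pi_\theta$, coins at different steps are independent with mean $\delta\theta$. States of a machine with $d^b_t(s)=0$ are unreachable under every policy and are ignored.

\section{Proofs}

\subsection{Preliminaries}

Besides von Neumann's minimax theorem and the Riemann mapping theorem, we use three standard facts.
\begin{itemize}
\item \emph{Ramsey's theorem.} Given $m$, $K$ and a number of colors, there is $N$ such that every coloring of the subsets of $[N]$ of size at most $K$ admits an $m$-set within which the color of a subset depends only on its size.
\item \emph{Holomorphic functional calculus.} Let $z$ be an element of a commutative unital Banach algebra, with spectrum in an open set $\Omega$. There is $M<\infty$ such that every bounded holomorphic $h$ on $\Omega$ defines an element $h(z)$ of norm at most $M\sup|h|$, with $\chi(h(z))=h(\chi(z))$ for every character $\chi$.
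\item \emph{Schwarz--Pick.} A holomorphic self-map $h$ of the unit disc satisfies $|h'(z)|\le1/(1-|z|^2)$.
\end{itemize}

\begin{lemma}[Closure]\label{lem:closure}
In each model $\cm$:
\begin{enumerate}
\item[(i)] A machine remains in $\cm$ if we change its rewards, insert pauses (steps that leave the state unchanged), or append steps that ignore the action. A finite mixture of machines in $\cm$ is in $\cm$. In particular, $\cu(\cm)$ is convex and symmetric.
\item[(ii)] For each finite $S$, some machine in $\cm$ has response $(\alpha\delta)^{|S|}z_S$.
\item[(iii)] For every member of $\cm$ and every $t$, the function $\theta\mapsto\E_{\pi_\theta}[r_t]$ is in $\cu(\cm)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Rewards and pauses do not affect the ratios. After a step that ignores the action, $w^\pi_{t+1}=\E[w^\pi_t\mid s_{t+1}]$, whose norm is no larger. A mixture draws an index at time $0$, keeps it in the state and runs the corresponding machine, padded with pauses. The index has the same law under all policies. Thus $\|w_t^\pi\|_p^p$ is an average over components when $p<\infty$, and $\|w^\pi_t\|_\infty$ is a maximum over components.

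(ii) The state is a sign, initially $+1$, and it is also the output. At each $t\in S$, multiply it by a fresh sign of conditional mean $\alpha x_t/(C-1)$. After the first multiplication the state is uniform under $\pi^b$, and its mean lies in $[-\alpha,\alpha]$ under any policy. So all ratios are at most $1+\alpha\le W$.

(iii) By Assumption~\ref{asm},
\[
\pi^+=\frac{C\pi^e-\pi^b}{C-1},\qquad\pi^-=\frac{C\pi^b-\pi^e}{C-1}
\]
are policies. They satisfy $y_0\pi^++(1-y_0)\pi^-=\pi^b$ and $y_1\pi^++(1-y_1)\pi^-=\pi^e$. Build a machine of length $t$ on the same states, in which action $\pm$ takes one step of $\pi^\pm$. Each of its policies induces a policy of the original MDP with the same state laws, and $\pi_\theta$ induces $\pi_\theta$.
\end{proof}

\begin{lemma}[Hiding the states]\label{lem:hide}
Let a machine in $\cm$ have length $m<T$, response $f$ and curve $u$. Put $V=\sum_S\hat f(S)^2\sigma^{-2|S|}$. Then
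\[
\Risk_{n,T}(\cm)\ge|u(1)|\,\frac{T-m}{T+1}\Big(1-\sqrt{(1+V)^n-1}\Big).
\]
\end{lemma}

\begin{proof}
Extend the machine to horizon $T$ by setting $s_t=Y$ for $t>m$. Consider two reward functions, both zero for $t\le m$ and equal to $+Y$ and $-Y$ respectively afterwards. Their target values are $\pm v$, where $v=u(1)(T-m)/(T+1)$.

First suppose only the actions and the sign $Y'$ of the late rewards are observed. Let $Q$ be the law under which the actions follow $\pi^b$ and $Y'$ is an independent fair sign. The two laws $P_\pm$ have densities $1\pm Y'\,\E[Y\mid\text{actions}]$ with respect to $Q$. By Parseval's identity, $\chi^2(P_\pm\Vert Q)=V$. Hence $\mathrm{TV}(P_+^n,P_-^n)\le\sqrt{(1+V)^n-1}$.

Now let $\mathcal S_t$ be the state spaces and let $N$ be a multiple of all their sizes. Independently for each $t$, draw a uniformly random map $\psi_t:[N]\to\mathcal S_t$ with fibers of equal size. Given these maps, define an MDP on $[N]$ as follows. From state $i$, it pays the reward of $\psi_t(i)$, makes the machine's transition from $\psi_t(i)$, and moves to a uniform point in the fiber of the result. Every policy of this MDP induces a policy of the machine by averaging over fibers, and its ratio at $i$ is the induced ratio at $\psi_t(i)$. So the new MDP is in $\cm$.

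Condition on the $n$ machine trajectories. Except with probability $n^2\sum_t|\mathcal S_t|/N$, the $n$ observed states are distinct at each time. On that event, by the symmetry of the $\psi_t$, they form independent uniformly random tuples of distinct points. Therefore, as $N\to\infty$, the total variation distance between the two laws of the full data, averaged over the $\psi_t$, tends to $\mathrm{TV}(P_+^n,P_-^n)$. Since $|\hat\rho-v|+|\hat\rho+v|\ge2|v|$, the mean absolute error under one of these laws is at least $|v|$ times one minus their distance.
\end{proof}

\begin{lemma}[Walks and products]\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item[(i)] For every integer $j\ge1$ and $\beta>0$, some machine with uniform overlap $2j$ has a curve $g$ with $g(0)=0$ and $g(\theta)\ge\tanh(j\delta\theta)-\beta$ on $[0,1]$.
\item[(ii)] Let $U$ be a finite product of curves of machines with uniform overlap $W'$. Then $U/2$ is the curve of a machine with uniform overlap $4W'$. If every factor vanishes at $0$, then $U$ is the curve of a machine with uniform overlap $2W'$.
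\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start uniformly on $\{1,\dots,2j\}$ and add a coin at each step, staying put if the move would leave the set. Output $+1$ on the upper half and $-1$ on the lower half. Under $\pi^b$ the state remains uniform, which gives the overlap and $g(0)=0$. Under $\pi_\theta$, the stationary mass of $i$ is proportional to $((1+\delta\theta)/(1-\delta\theta))^i$. The stationary mean output is thus $\tanh(j\operatorname{artanh}(\delta\theta))\ge\tanh(j\delta\theta)$. Convergence is uniform over $\theta\in[0,1]$, since from any state the walk is at $2j$ after $2j$ steps with probability at least $4^{-j}$.

(ii) Run the machines in turn and multiply their outputs into a register, which is the final output. Initialize the register with a sign of mean $1/2$. Under $\pi^b$, it is independent of the running machine and takes each value with probability at least $1/4$. Under any policy, given the register, the running machine follows one of its own policies from a fresh start. The ratios are therefore at most $4W'$. If all factors vanish at $0$, initialize with $+1$ instead. The register is then constant during the first machine and uniform under $\pi^b$ afterwards.
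\end{proof}

The next two lemmas concern a machine with uniform overlap $W$.

\begin{lemma}[Posterior matching]\label{lem:pm}
Fix a time $h$, a state $s^*$ and a policy $\pi$. Let $q^\pm_t(s)$ be the probability of $s_h=s^*$ after playing $\pm$ at $s_t=s$ and then following $\pi$.
\begin{enumerate}
\item[(i)] If $\pi=\pi^b$, then $\sum_{t<h}\E|q_t^+(s_t)-q_t^-(s_t)|\le Wd^b_h(s^*)/(y_0y_1)$.
\item[(ii)] If $\pi$ always gives both actions probability at least $y_0/2$, then $d^\pi_h(s^*)\ge e^{-\lambda}d^b_h(s^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_t(s)$ be the probability of $s_h=s^*$ from $s_t=s$ under $\pi$. At each state, call the action with the larger $q$-value \emph{better} and the other \emph{worse}, breaking ties arbitrarily.

We construct deterministic Markov policies $\pi^\zeta$, $\zeta\in[0,1]$, forward in time, so that their state laws satisfy $\int_0^1d_t^\zeta\,d\zeta=d_t^b$. This holds at $t=0$. Suppose it holds at $t$, and regard $\zeta$ as uniform on $[0,1]$. Given $s_t=s$, the density of $\zeta$ is $d^\zeta_t(s)/d^b_t(s)\le W$. Its quantile function $Q$ therefore satisfies $Q(a')-Q(a)\ge(a'-a)/W$ for $a'>a$. Let $b\in\{y_0,y_1\}$ be the behavior probability of the worse action, and let $\pi^\zeta$ play that action at $s$ exactly when $\zeta\le Q(b)$. Averaged over $\zeta$, the action given $s_t$ has law $\pi^b$, so the identity holds at $t+1$.

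Let $\omega$ be uniform on $[0,1]$. Given $s_t=s$ and the worse or the better action, $\zeta$ has the law of $\zeta'=Q(b\omega)$ or $\zeta''=Q(b+(1-b)\omega)$ respectively. Since $\zeta''-\zeta'\ge(b(1-\omega)+(1-b)\omega)/W$,
\begin{equation}\label{eq:gap}
\zeta''-\zeta'\ge y_0/W,\qquad\E[\zeta''-\zeta']\ge1/(2W).
\end{equation}

(i) Put $J_t=\int_0^1(\zeta-\frac12)\E_{\pi^\zeta}[v_t(s_t)]\,d\zeta$. Then $J_0=0$ and $J_h\le d_h^b(s^*)/2$. The increment $J_{t+1}-J_t$ is the mean, over $s\sim d^b_t$, of the conditional covariance between $\zeta$ and the $q$-value of the chosen action. By \eqref{eq:gap}, that covariance is at least $y_0y_1|q^+_t(s)-q^-_t(s)|/(2W)$. Sum over $t$.

(ii) Put $J_t=\int_0^1e^{-\lambda\zeta}\E_{\pi^\zeta}[v_t(s_t)]\,d\zeta$. Reweight the law of $\zeta$ given $s_t=s$ by $e^{-\lambda\zeta}$. By \eqref{eq:gap}, the odds of the better action become at most $Ce^{-\lambda y_0/W}=1/(3C)$. Under $\pi$ these odds are at least $1/(2C+1)$, which is larger. So the reweighted mean $q$-value is at most $v_t(s)$, and $J_{t+1}\le J_t$. Hence $e^{-\lambda}d^b_h(s^*)\le J_h\le J_0\le d_h^\pi(s^*)$.
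\end{proof}

\begin{lemma}[Analyticity]\label{lem:analytic}
The curve $u$ of the machine satisfies $|u_k|\le L^k$ for all $k$, where $L=W(C-1/C)$. Also $|u(\theta)|\le2W$ for every complex $\theta$ within distance $r$ of $[0,1]$.
\end{lemma}

\begin{proof}
Let $P_t^\pm$ be the transition matrices, $D_t=P^+_t-P_t^-$ and $P^y_t=P^-_t+yD_t$. Let $d^y=(d^y_t)_t$ be the state laws, as row vectors, when $+$ is always played with probability $y$. They are polynomials in $y$. The policy $\pi_\theta$ corresponds to $y=y_0+(y_1-y_0)\theta$.

For a sequence $g=(g_t)_t$ of real row vectors, let $\|g\|=\max_{t,s}|g_t(s)|/d_t^b(s)$. Define $R_yg=\nu$ by $\nu_0=0$ and $\nu_{t+1}=\nu_tP^y_t+g_tD_t$. Subtracting the recursions for $d^{y+z}$ and $d^y$ gives $d^{y+z}=d^y+zR_yd^{y+z}$. Since $R_y$ is nilpotent,
\begin{equation}\label{eq:series}
d^{y+z}=\sum_{k\ge0}z^kR_y^kd^y,\qquad z\in\mathbb C.
\end{equation}

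At $y=y_0$ we have $(R_yg)_h(s^*)=\sum_{t<h}\sum_sg_t(s)(q^+_t(s)-q^-_t(s))$. Lemma~\ref{lem:pm}(i) then gives $\|R_{y_0}\|\le W/(y_0y_1)$. As $\|d^{y_0}\|=1$ and $(y_1-y_0)/(y_0y_1)=C-1/C$, the first claim follows.

Now let $y\in[y_0,y_1]$ and $\|g\|\le y_0e^{-\lambda}/2$. Define a policy forward in time by playing $+$ with probability $y+g_t(s)/d_t(s)$, where $d_t$ is that policy's own state law. By induction, these probabilities lie in $[y_0/2,1-y_0/2]$. Indeed, if they do before time $t$, then $d_t\ge e^{-\lambda}d^b_t$ by Lemma~\ref{lem:pm}(ii), so they do at time $t$. The state laws obey $d_{t+1}=d_tP_t^y+g_tD_t$, so $d=d^y+R_yg$. Both $d$ and $d^y$ lie between $0$ and $Wd^b$, so $\|R_yg\|\le W$. Hence $\|R_y\|\le2We^\lambda/y_0=1/(2r)$. For $|z|\le r$, the $k$th term of \eqref{eq:series} is therefore at most $2^{-k}Wd^b$ in modulus. Since $y_1-y_0<1$, the second claim follows.
\end{proof}

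\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a machine in $\cm$ of length $m$, with response $f$ and a curve satisfying $u_0=\dots=u_K=0$ and $u(1)>0$. If there is none, then $\eps_K=0$ and there is nothing to prove. Fix $\beta\in(0,1)$. For an increasing map $\tau:[m]\to[N]$, \emph{running the machine on $\tau$} means executing step $t$ at time $\tau(t)$ and pausing otherwise. This moves the coefficient $\hat f(S)$ to the set $\tau(S)$ and preserves the curve.

\emph{Step 1: a clock that cancels low-order interactions.}
Let $A=\sum_S|\hat f(S)|$, and partition $[-1,1]$ into finitely many intervals of length at most $\beta/A$. Take $N$ from Ramsey's theorem with these intervals as colors. Let $\varphi$ be any $[-1,1]$-valued function on the subsets of $[N]$ of size at most $K$. There are then a map $\tau$ and numbers $\varphi_0,\dots,\varphi_K$ with $|\varphi(\tau(S))-\varphi_{|S|}|\le\beta/A$ whenever $|S|\le K$. Consequently
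\[
\sum_{|S|\le K}\varphi(\tau(S))\hat f(S)\le\sum_{k\le K}\varphi_ku_k+\beta=\beta.
\]
The left side is linear in $\varphi$. By the minimax theorem, a single distribution of $\tau$ makes its mean at most $\beta$ for all $\varphi$. Mixing over this distribution gives a machine in $\cm$ with curve $u$, whose response $F$ satisfies
\[
\sum_{|S|\le K}|\hat F(S)|\le\beta.
\]

\emph{Step 2: exact cancellation.}
Let $\beta'=\sum_{|S|\le K}|\hat F(S)|(\alpha\delta)^{-|S|}\le\beta(\alpha\delta)^{-K}$. Mixing in the machines of Lemma~\ref{lem:closure}(ii), with suitable signs, gives a machine in $\cm$ with response
\[
G(z)=\frac{F(z)-\sum_{|S|\le K}\hat F(S)z_S}{1+\beta'}.
\]
All its coefficients of order at most $K$ vanish. Since $\sum_{|S|\le K}\hat F(S)=\sum_{k\le K}u_k=0$, its curve equals $u(1)/(1+\beta')$ at $\theta=1$.

\emph{Step 3: dilution of the remaining interactions.}
The machine of Step 2 does not depend on $T$. Let $T'=\lfloor\beta T\rfloor$ and run it on a uniformly random increasing map $[N]\to[T']$. A given $k$-set lies in the image with probability at most $(N/T')^k$. The mixture therefore has coefficients of size $O(T^{-k})$ at orders $K<k\le N$, and no others. There are at most $T^k$ sets of size $k$, so $V=O(T^{-K-1})$ in Lemma~\ref{lem:hide}. As $nV\to0$,
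\[
\liminf\Risk_{n,T}(\cm)\ge\frac{(1-\beta)\,u(1)}{1+\beta(\alpha\delta)^{-K}}.
\]
Let $\beta\to0$ and take the supremum over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By a change of measure, $\E_{\pi_\theta}[r_t]=\sum_k\theta^k\E[r_te_{k,t}]$. This curve is in $\cu(\cm)$ by Lemma~\ref{lem:closure}(iii), so the bias is at most $B(c)$.

The $x_t$ are martingale differences. Taking conditional expectations in $(C-\eta_t)(\eta_t-1/C)\ge0$ bounds their conditional variances by $\sigma^2$. By \eqref{eq:rec}, $\E[e_{k,t}^2]\le\sigma^2\sum_{t'<t}\E[e_{k-1,t'}^2]$, so $\|e_{k,t}\|_2\le(\sigma\sqrt T)^k$. Minkowski's inequality and $|r_t|\le1$ give \eqref{eq:risk}.

For $v\in\mathbb R^{K+1}$, let $H(v)=\sup\{u(1):u\in\cu(\cm),\ (u_0,\dots,u_K)=v\}$. By Lemma~\ref{lem:closure}(i) and (ii), $H$ is concave and is finite on a neighborhood of $0$. It thus has a supergradient $c^*$ at $0$. Since $H(0)=\eps_K$, this means $u(1)-\sum_kc^*_ku_k\le\eps_K$ on $\cu(\cm)$. By symmetry, $B(c^*)\le\eps_K$.
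\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The limit follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. If $\eps>\eps_K$, then \eqref{eq:risk} gives $N_T(\eps)=O(T^K)$. If $K\ge1$ and $\eps<\eps_{K-1}$, then Theorem~\ref{thm:lower} at order $K-1$ rules out $N_T(\eps)/T^K\to0$ along any subsequence. When $\eps<\inf_K\eps_K$, this applies to every $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curse}]
\emph{Target overlap.} It suffices to treat $p=\infty$. Let $N\ge3$ and $\xi=2\pi/N$. Start on $\mathbb Z/N\mathbb Z$ with law $(1+\alpha\cos\xi s)/N$, add a coin at each step, and use the terminal reward $\cos\xi s$. Under a policy that ignores the state, each state law is a convolution of the initial law. Its masses lie between $(1-\alpha)/N$ and $(1+\alpha)/N$, so the ratios are at most $(1+\alpha)/(1-\alpha)=W$.

Put $m=\lfloor\pi/(\delta\xi)\rfloor$ and $\Phi(\theta)=(\cos\xi+\mathrm i\delta\theta\sin\xi)^m$. For real $\theta$, running $jm$ steps gives the curve $\frac\alpha2\operatorname{Re}\Phi(\theta)^j$. By the binomial theorem,
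\[
u(\theta)=\frac\alpha2\operatorname{Re}\Big(\frac{\Phi(0)-\Phi(\theta)}2\Big)^{K+1}
\]
is a combination of these curves with real coefficients of total absolute value at most one. So $u\in\cu(\cm)$, and $u_0=\dots=u_K=0$. As $N\to\infty$, $\Phi(0)\to1$ and $\Phi(1)\to-1$, whence $u(1)\to\alpha/2$.

\emph{All policies, $p<\infty$.} Take any machine, with length $m$ and curve $u$, and let $0<\alpha'<\alpha$. Append a step that stores only its output times an independent sign of mean $\alpha'$. Mix $N$ copies with equal weights, run in disjoint time windows. At any time, at most one copy is running, and its ratios are at most $(C+1)^m$. All other copies have ratios at most $(1+\alpha')/(1-\alpha')<W$. Hence, for every policy and large $N$,
\[
\|w^\pi_t\|^p_p\le\Big(\frac{1+\alpha'}{1-\alpha'}\Big)^p+\frac{(C+1)^{mp}}N\le W^p.
\]
Thus $\alpha'u\in\cu(\cm)$. Take $u=g^{K+1}$ from Lemma~\ref{lem:blocks}, with $g(1)$ arbitrarily close to $1$, to get $\eps_K\ge\alpha$.
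\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
By Lemma~\ref{lem:analytic}, $B(1,\dots,1)\le\sum_{k>K}L^k\le2L^{K+1}$. Inequality \eqref{eq:tanh} is trivial if $W<4$. Otherwise, Lemma~\ref{lem:blocks} with $j=\lfloor W/4\rfloor$ gives $g^{K+1}\in\cu(\cm)$, and we let $\beta\to0$. If $W\ge4$ and $L\le1/2$, then $C<1.07$ and $j\delta\ge W\delta/8=L/(8(C+1))\ge L/17$. Finally, $\tanh(L/17)\ge L/18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}(a)]
Let $\psi(z)=-\frac r2\log(1-z)$, $z_0=1-e^{-2/r}$ and $z_1=1-e^{-1-2/r}$. Then $\psi(z_0)=1$, and $\psi(z_0z)$ is the generating function of $Z_1$. For $|z|\le z_1$,
\[
-r/2\le\operatorname{Re}\psi(z)\le1+r/2,\qquad|\operatorname{Im}\psi(z)|\le\pi r/4,
\]
so $\psi(z)$ is within distance $r$ of $[0,1]$. For $u\in\cu(\cm)$, write $u(\psi(z))=\sum_jb_jz^j$. Lemma~\ref{lem:analytic} and Cauchy's estimate give $|b_j|\le2Wz_1^{-j}$. By \eqref{eq:weights}, $\sum_{k\le K}c_ku_k=\sum_{j\le K}b_jz_0^j$. Hence
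\[
\Big|u(1)-\sum_kc_ku_k\Big|\le2W\sum_{j>K}(z_0/z_1)^j\le2W\kappa_+e^{-K/\kappa_+},
\]
because $1-z_0/z_1\ge z_1-z_0\ge1/\kappa_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}(b)]
We first build curves of exponentially large slope, and then turn them into curves that are flat at $0$.

\emph{Step 1: steep curves.}
Consider the complete binary NAND tree of depth $D\ge1$. If its leaves are independent Bernoulli$(v)$ bits, its root is Bernoulli$(\Gamma^D(v))$, where $\Gamma^D$ is the $D$th iterate of $\Gamma(v)=1-v^2$. The fixed point $v_*=(\sqrt5-1)/2$ has $|\Gamma'(v_*)|=2v_*>1$.

The tree can be evaluated from left to right with $D+1$ memory values. It is enough to remember the height of the highest unfinished gate whose left input has evaluated to $0$, or that there is none. Such a gate will output $1$, and every higher gate with a finished left input negates its right input.

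Let $j=\lceil(D+1)/\delta\rceil$. Since $(1-\tanh(j\delta/2))/2\le e^{-D-1}$, Lemma~\ref{lem:blocks}(i) gives a walk whose curve satisfies $(1-g(\theta))/2\le2^{-D-1}$ on $[1/2,1]$. For $\theta_0\in[1/2,1]$, define a machine that stores the memory of the tree and a sign, initially $+1$. For each of the $2^D$ leaves, it does the following.
\begin{enumerate}
\item Run a fresh copy of the walk. If the output is $-1$, redraw the memory and the sign independently and uniformly.
\item Draw a coin, set the leaf to $1$ with probability $v_*+(\text{coin}-\delta\theta_0)/8$, and update the memory. Memory values that cannot otherwise occur at this leaf are updated arbitrarily.
\end{enumerate}
The terminal reward is the sign times $(\text{root value}-v_*)$. After any redraw it has mean zero, so the curve is
\[
u(\theta)=\Big(\frac{1+g(\theta)}2\Big)^{2^D}\Big(\Gamma^D\big(v_*+\delta(\theta-\theta_0)/8\big)-v_*\Big).
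\]
Thus $|u|\le v_*<1$ on $[0,1]$. At $\theta_0$ the first factor is at least $1/2$ and the second vanishes, so
\[
|u'(\theta_0)|\ge2I,\qquad I:=\delta(2v_*)^D/32.
\]

Under $\pi^b$, each redraw occurs with probability $1/2$. Just after item 1, every pair of memory and sign therefore has behavior probability at least $1/(4(D+1))$, and all ratios are at most $4(D+1)$. The single action in item 2 multiplies this bound by at most $C+1$, and the next walk multiplies it by at most $2j$. So the machine has uniform overlap $W'=8(C+1)(D+1)j$. Choose the largest $D$ with $4W'\le W$. For large $W$, this gives $D\ge b'\sqrt W$ with $b'>0$ depending only on $C$.

By compactness, finitely many of these curves, $u^{(1)},\dots,u^{(J)}$, satisfy
\begin{equation}\label{eq:steep}
\max_i|(u^{(i)})'(\theta)|\ge I\qquad\text{for all }\theta\in[1/2,1].
\end{equation}
Add the curve $u^{(0)}(\theta)=\delta\theta$ of a single coin, which has uniform overlap $2$. By Lemma~\ref{lem:blocks}(ii), $U/2\in\cu(\cm)$ for every monomial $U$ in $u^{(0)},\dots,u^{(J)}$.

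\emph{Step 2: the algebra they generate.}
Let
\[
X=\{z\in\mathbb C:\max_i|u^{(i)}(z)|\le1\},\qquad\Omega=\{z\in\mathbb C:\max_i|u^{(i)}(z)|<2\}.
\]
Both sets are bounded, and $[0,1]$ lies in the interior of $X$. Let $\mathcal A$ consist of the functions on $X$ of the form $\sum_Ua_UU$, summed over monomials, with complex coefficients and $\sum|a_U|<\infty$. Its norm is the infimum of $\sum|a_U|$ over representations. As a quotient of the algebra of absolutely summable power series by a closed ideal, $\mathcal A$ is a commutative unital Banach algebra.

It contains the identity function $z=u^{(0)}/\delta$. Every character $\chi$ satisfies $|u^{(i)}(\chi(z))|=|\chi(u^{(i)})|\le1$, so the spectrum of $z$ lies in $X\subset\Omega$. Evaluations at points of $X$ are characters. The functional calculus therefore gives $M<\infty$ such that every holomorphic $h$ on $\Omega$ with $|h|\le1$ restricts to an element of $\mathcal A$ of norm at most $M$.

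Take $c^*$ from Theorem~\ref{thm:upper} and let $\Lambda(h)=h(1)-\sum_{k\le K}c_k^*h^{(k)}(0)/k!$. This functional is continuous under uniform convergence on $X$, and $|\Lambda(U)|\le2\eps_K$ for every monomial. Hence
\begin{equation}\label{eq:dual}
|\Lambda(h)|\le2M\eps_K\qquad\text{for holomorphic $h$ on $\Omega$ with $|h|\le1$},
\end{equation}
where $M$ does not depend on $K$.

\emph{Step 3: a flat function.}
Let $\Omega_0$ be the component of $\Omega$ containing $[0,1]$. It is symmetric under conjugation, and it is simply connected by the maximum principle. Let $\phi$ map it conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ is real and increasing on $[0,1]$. Apply \eqref{eq:dual} to the function equal to $\phi^{K+1}$ on $\Omega_0$ and to $0$ on the other components. This gives
\[
\eps_K\ge\phi(1)^{K+1}/(2M).
\]
Schwarz--Pick applied to $\frac12u^{(i)}\circ\phi^{-1}$, together with \eqref{eq:steep}, gives $\phi'/(1-\phi^2)\ge I/2$ on $[1/2,1]$. Integrating, $\phi(1)\ge\tanh(I/4)$. For $I\ge4$ it follows that $-\log\phi(1)\le3e^{-I/2}$. Since $I\ge\delta(2v_*)^{b'\sqrt W}/32$, this is at most $1/\kappa_-$ for a suitable $b$ and all large $W$.
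\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For the upper bound, use the weights \eqref{eq:weights} with $K=\lfloor\log n/(4\log(2+\sigma\sqrt T))\rfloor$. They lie in $[0,1]$, so \eqref{eq:risk} and Theorem~\ref{thm:far}(a) bound the risk by $2W\kappa_+e^{-K/\kappa_+}+n^{-1/4}$. This is at most $a_2n^{-b_2/\log T}$.

For the lower bound, let $m=\lfloor T/2\rfloor$ and $k=\lceil3\log(4n)/\log T\rceil$. For large $T$ and $n\le e^{\sqrt T}$, we have $k\le\sqrt T$ and $\binom mk\ge(m/k)^k\ge T^{k/3}\ge4n$. Mix the machines of Lemma~\ref{lem:closure}(ii) uniformly over the $k$-subsets of $[m]$. The mixture has $u(1)=(\alpha\delta)^k$ and
\[
V=(\alpha\delta/\sigma)^{2k}\Big/\binom mk\le\frac1{4n},
\]
since $\delta\le\sigma$. Lemma~\ref{lem:hide} gives $\Risk_{n,T}(\cm)\ge(\alpha\delta)^k/7\ge a_1n^{-b_1/\log T}$.
\end{proof}

\end{document}
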